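\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Point sampling versus principal component analysis of periodically correlated functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic principal component scores are computed from whole curves, past and future. We study what is lost if each score must be the value of one curve at one point. Let $D(p)$ be the least long-run mean squared error of any linear reduction to $p$ scores per curve. Consider a functional time series with period $T$ and known, summable autocovariances, and let $p\le 3k/4$. We prove that periodic designs with exactly $kT$ points in every cycle, followed by two-sided linear interpolation, achieve any error above $(kD(p)+p\sigma^2)/(k-p)$, where $\sigma^2$ is the measurement error variance. For a stationary series this means $k$ points on every curve. No eigenvalue gap or smoothness of the curves is needed. For $\sigma=0$ the factor $k/(k-p)$ is the exact worst case, already among stationary series. Among series with long periods it cannot be lowered even if arbitrary linear functionals of single curves replace the points. We also give a finite sample condition under which a random design, with a fixed number of points on each curve, predicts every random variable as well, on average, as complete curves observed in white noise.
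\end{abstract}

\section{Introduction}\label{s:i}
Dimension reduction is usually the first step in the analysis of a functional time series (FTS). Under serial dependence the best linear reductions are built in the frequency domain. The idea is due to Brillinger (1975), and was carried over to curves by Panaretos and Tavakoli (2013) and H\"ormann, Kidzi\'nski and Hallin (2015). Kidzi\'nski, Kokoszka and Mohammadi Jouzdani (2016) treated periodically correlated (PC) series by letting the filters vary periodically. Related periodic filters are known in signal processing as principal component filter banks, e.g.\ Tsatsanis and Giannakis (1995). A dynamic functional score is a sum of integrals of past and future curves. Later work has made dynamic filters one-sided or shorter, e.g.\ Pe\~na, Smucler and Yohai (2019) and Guo, Tan and Huang (2024), but the scores are still computed from complete observations.

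Often only a few readings can be taken from each curve. Recovery from such readings is studied by Yao, M\"uller and Wang (2005) for independent curves, and by Rub\'in and Panaretos (2020) for FTS's. Ji and M\"uller (2017) optimize the locations, and Wikle and Royle (1999) let monitoring sites move in time. Our objective is to find how much of the accuracy of periodic principal component analysis (PCA) survives when the filters are discarded and only their periodicity is kept. The scores are then plain readings, taken at locations which follow a periodic schedule.

For a stationary FTS with summable autocovariances and exact readings, the answer is as follows. If $p\le3k/4$, then $k$ points on each curve come within the factor $k/(k-p)$ of the best linear reduction to $p$ scores per curve, as the period of the schedule grows. No smaller factor is valid for all such series. In particular, two readings per curve have, in the limit, at most twice the error of the first dynamic principal component. The locations must move: a fixed design can miss almost all the variance of a series which one component reconstructs perfectly. For a series with period $T$, the same bound holds with $kT$ points in each cycle.

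The closest earlier results concern a single matrix or a single random function. Volume sampling was introduced by Deshpande et al.\ (2006). Guruswami and Sinop (2012) showed that $k$ columns so chosen come within the factor $(k+1)/(k+1-p)$ of $p$ principal components, and Belhadji, Bardenet and Chainais (2020) developed a continuous version. Applied to a long stretch of an FTS, these results give the factor $k/(k-p)$ with $k$ points per curve \emph{on average}. They do not control the number of points on any one curve, so they yield neither a $k$-dimensional score series nor a schedule for $k$ instruments. Our upper bound shows that an exact quota leaves the factor unchanged when $p\le3k/4$. The lower bound known to us for column selection with $k>p$ is $1+p/k$ (Boutsidis, Drineas and Magdon-Ismail, 2014). We raise it to $k/(k-p)$ in the present setting, where the numbers of points and components grow in proportion.

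We use the real stable polynomials and the barrier method of Marcus, Spielman and Srivastava (2015). Their theorem has led to worst case sampling results, e.g.\ Dolbeault, Krieg and Ullrich (2023), and to selections of one vector from each of many blocks, e.g.\ Bownik and Londner (2019). Determinantal laws with quotas appear in Celis et al.\ (2018). The exact constant obtained here comes from combining a leave-one-out identity for such a law with the time invariance of the series.

Section~\ref{s:n} fixes the notation. The results are stated in Section~\ref{s:m}. Section~\ref{s:c} describes the construction of the designs, Section~\ref{s:e} gives two illustrations, and Section~\ref{s:p} contains the proofs.

\section{Notation and Preliminaries}\label{s:n}
Let $\cH=L^2([0,1))$, complexified when we work in the frequency domain. We write $x\otimes y$ for the operator $\langle\cdot,y\rangle x$ and $\|\cdot\|_{\mathcal L}$ for the operator norm. The relation $A\preceq B$ means that $B-A$ is nonnegative definite.

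The curves $X_t$ are real and have mean zero. We assume that $u\mapsto X_t(u)$ is a measurable map into a separable subspace of $L^2(\Omega)$ and that $\int EX_t(u)^2du<\infty$. Mean square continuity on $[0,1]$ is sufficient. Curves recorded on a grid are included as step functions.

\begin{definition}
The series $\{X_t\}$ is \emph{$T$-PC} if $EX_{t+T}(u)X_{s+T}(v)=EX_t(u)X_s(v)$ for all $t,s,u,v$. The vector $\underline X_j=(X_{jT},\ldots,X_{jT+T-1})\in\cH^T$ is its $j$-th \emph{cycle}, and $t\bmod T$ is the \emph{season} of $X_t$. For $T=1$ the series is \emph{stationary}.
\end{definition}

Put $C_h=E[\underline X_h\otimes\underline X_0]$. Our only assumption on the dependence is
\begin{equation}\label{e:sum}
\sum_{h\in\mathbb Z}\|C_h\|_{\mathcal L}<\infty .
\end{equation}
It is implied by the Hilbert--Schmidt summability assumed by Kidzi\'nski et al.\ (2016). Under \eqref{e:sum},
\[
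\delta_n:=\sum_{h\in\mathbb Z}\min\{2,5|h|/n\}\,\|C_h\|_{\mathcal L}\longrightarrow0 ,
\]
and $\delta_n=O(1/n)$ if $\sum|h|\|C_h\|_{\mathcal L}<\infty$. Let $\cF_\theta=\sum_hC_he^{-ih\theta}$, which is $2\pi$ times the spectral density operator. Its eigenvalues are $\lambda_{\theta,1}\ge\lambda_{\theta,2}\ge\cdots\ge0$, with orthonormal eigenfunctions $\varphi_{\theta,m}$. For real $p\ge0$ define
\begin{equation}\label{e:D}
D(p)=\min_w\ \frac1{2\pi T}\int_{-\pi}^{\pi}\sum_{m\ge1}(1-w_m(\theta))\lambda_{\theta,m}\,d\theta ,
\end{equation}
where the weights satisfy $0\le w_m\le1$ and $(2\pi T)^{-1}\int\sum_mw_m(\theta)d\theta\le p$. The minimum is attained by keeping the eigenvalues above a common threshold, with a fractional weight at the threshold.

\begin{definition}
A \emph{design} $U$ assigns to each $t$ a finite list $U_t$ of points of $[0,1)$. Its \emph{measurements} are $X_t(u)+\epsilon_{t,u}$, $u\in U_t$. The errors have mean zero and variance $\sigma^2\ge0$, and are uncorrelated with each other and with all other variables considered. The \emph{density} of $U$ is $\limsup_NN^{-1}\sum_{t=0}^{N-1}|U_t|$.
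\end{definition}

Let $v(\xi\mid U)$ be the mean squared error of the best linear predictor of a random variable $\xi$ from the measurements. Set
\[
e_t(U)=\int_0^1v(X_t(u)\mid U)\,du,\qquad
\cE(U)=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}e_t(U).
\]
Suppose $kT$ is a positive integer. We denote by $\cE_n(k)$ the infimum of $(nT)^{-1}\sum_{t=0}^{nT-1}e_t(U)$ over designs with \emph{exactly $kT$ points in each of the cycles $0,\ldots,n-1$} and no other points. Repeating such a design with period $nT$ gives an infinite design whose error $\cE$ is no larger. Finally, $\cE^*(k)=\inf_n\cE_n(k)$.

\section{Point sampling of periodically correlated functional time series}\label{s:m}
We first explain the role of $D(p)$. The periodic PCA of Kidzi\'nski et al.\ (2016), with $p$ scores per curve, keeps $pT$ eigenfunctions at every frequency. Its error per curve is the integral in \eqref{e:D} with $w_m=1\{m\le pT\}$, so it is at least $D(p)$. Every upper bound below therefore remains true if $D(p)$ is replaced by the error of periodic PCA or, for $T=1$, of dynamic PCA. The following Szeg\H o type statement shows that $D(p)$ is the limit of all linear methods. Proofs are deferred to Section~\ref{s:p}.

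\begin{proposition}\label{p:floor}
Let $X$ be $T$-PC and satisfy \eqref{e:sum}, and let $pnT$ be an integer. The least error per curve with which $X_0,\ldots,X_{nT-1}$ can be linearly reconstructed from $pnT$ random variables lies between $D(p)$ and $D(p)+p\delta_n$.
\end{proposition}

Our main result compares point designs with this limit.

\begin{theorem}[Upper bound]\label{t:main}
Let $X$ be $T$-PC and satisfy \eqref{e:sum}. Let $\sigma\ge0$, let $kT$ be a positive integer, and let $0\le p<k$ be real. Then, for every $n\ge1$,
\begin{equation}\label{e:main}
\cE_n(k)\le\frac{p\sigma^2+\omega k\,(D(p)+p\delta_n)}{k-p},
\qquad \omega=\max\Big\{1,\frac{k}{4(k-p)}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{e:main2}
\cE^*(k)\le\frac{p\sigma^2+kD(p)}{k-p}\qquad\text{if }p\le 3k/4 .
\end{equation}
\end{theorem}

For illustration, take $\sigma=0$ and $p=k/2$. Together with Proposition~\ref{p:floor}, the theorem gives
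\[
D(k)\le\cE^*(k)\le2D(k/2).
\]
Whenever $D$ decays like a power, point readings thus attain the optimal rate among all linear methods. The next theorem shows that the constant is right.

\begin{theorem}[Lower bound]\label{t:low}
Let $\sigma=0$, $0<p<k$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is a stationary, finitely dependent Gaussian FTS with $D(p)>0$ such that every design of density at most $k$, periodic or not, satisfies
\begin{equation}\label{e:low}
\cE(U)\ge\Big(\frac k{k-p}-\varepsilon\Big)D(p).
\end{equation}
\item[(b)] There are a period $T$ and a $T$-PC Gaussian FTS, with independent cycles and $D(p)>0$, for which \eqref{e:low} holds even if each point evaluation is replaced by an arbitrary nonrandom linear functional of a single curve. If $p$ is an integer, $D(p)$ equals the error of periodic PCA for this series.
\end{enumerate}
\end{theorem}

The two theorems combine to give an exact worst case.

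\begin{corollary}\label{c:exact}
Let $\sigma=0$, let $k$ be a positive integer and let $0<p\le3k/4$. Then
\[
\sup_X\frac{\cE^*(k)}{D(p)}=\frac k{k-p},
\]
where $X$ ranges over the stationary FTS's which satisfy \eqref{e:sum} and $D(p)>0$.
\end{corollary}

We do not know the best constant under an exact quota when $p>3k/4$.

Theorem~\ref{t:main} fixes the number of points in a cycle and bounds an average error. One may also wish to fix the number on each curve, or to predict something else, such as a future curve or a regression response. The next result does both, for curves with arbitrary dependence.

Let $\sigma>0$ and $\bk=(k_0,\ldots,k_{n-1})$. The \emph{determinantal design with quotas $\bk$} is the random design with $k_t$ points on $X_t$ whose locations have joint density proportional to $\det\Gamma_U$. Here $\Gamma_U$ is the covariance matrix of the measurements. For comparison, suppose that each complete curve $X_t$, $0\le t<n$, is observed in white noise of intensity $\mu_t>0$. Let $v_\mu(\xi)$ be the error of the best linear predictor of $\xi$ from these observations.

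\begin{theorem}[Comparison with complete curves]\label{t:comp}
Let $X_0,\ldots,X_{n-1}$ be any curves as in Section~\ref{s:n}, and let $\sigma>0$. Suppose that the integers $k_t$ satisfy
\begin{equation}\label{e:quota}
k_t>1+\frac1{\mu_t}\Big(\sigma^2+\int_0^1v_\mu(X_t(u))\,du\Big),\qquad 0\le t<n .
\end{equation}
Then the determinantal design with quotas $\bk$ satisfies
\[
E\,v(\xi\mid U)\le v_\mu(\xi)
\]
for every square integrable $\xi$, the expectation being taken over $U$.
\end{theorem}

The law of the design does not depend on $\xi$. For a PC series, the theorem gives a guarantee for each season. Write $[\,\cdot\,]_{dd}$ for the $d$-th diagonal block of an operator on $\cH^T$, and put
\[
M_d(\mu)=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big[\mu\cF_\theta(\cF_\theta+\mu I)^{-1}\big]_{dd}\,d\theta,\qquad d=0,\ldots,T-1 .
\]

\begin{theorem}[Seasonal quotas]\label{t:seas}
Let $X$ be $T$-PC and satisfy \eqref{e:sum}. Let $\sigma\ge0$, $\mu>0$, and let $k_d>1+(\sigma^2+M_d(\mu))/\mu$ be integers. For every $\varepsilon>0$ there is a periodic design such that, for each $d$, every curve of season $d$ has exactly $k_d$ points, and the average of $e_t(U)$ over season $d$ is at most $M_d(\mu)+\varepsilon$.
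\end{theorem}

Since $\mu\lambda/(\lambda+\mu)\le w\mu+(1-w)\lambda$ for $0\le w\le1$, we have $T^{-1}\sum_dM_d(\mu)\le p\mu+D(p)$. Take any $p<k$ and let $\mu$ be slightly larger than $(\sigma^2+D(p))/(k-p)$. Then seasonal quotas averaging at most $k+2$ achieve any error above the right-hand side of \eqref{e:main2}. For $T=1$ and integer $k$, the quota $k+1$ suffices. One extra point per curve thus removes the restriction $p\le3k/4$.

\section{Construction of the designs}\label{s:c}
For $\sigma>0$, the proof of Theorem~\ref{t:main} gives an explicit random construction. Join the curves of each cycle into one curve, and let $c_h(u,v)$ be the lag $h$ covariance kernel of the resulting stationary series. Replace the kernels by
\begin{equation}\label{e:circ}
\widetilde c_h=(1-h/n)\,c_h+(h/n)\,c_{h-n},\qquad 0\le h<n,
\end{equation}
with lags taken modulo $n$. This is the circulant approximation of Chan (1988). Draw a determinantal design for these kernels, with all quotas equal to $kT$. Its expected error under the true covariances satisfies \eqref{e:main}. Given the other locations, a location on the $t$-th curve has density proportional to $\sigma^2$ plus the prediction variance there, so a Gibbs sampler is available. We have no bound on its mixing time, and we do not claim a polynomial time algorithm.

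In practice the covariances would come from a pilot sample. Suppose that the true and estimated kernels on $n$ cycles are nonnegative definite, are bounded by $M$, and differ by at most $\eta$. For a design with $N=knT$ points, the optimal prediction weights $a$ under either kernel satisfy $\sigma^2\|a\|_2^2\le M$. The error of such a predictor changes by at most $\eta(1+\|a\|_1)^2\le2\eta(1+NM/\sigma^2)$ when the kernel is exchanged. A design minimizing the estimated error, used with the estimated weights, therefore satisfies \eqref{e:main} up to an additional $4\eta(1+NM/\sigma^2)$.

\section{Two illustrations}\label{s:e}
The first example shows that long periodic schedules can be necessary even for stationary data. Split $[0,1)$ into $m$ equal cells. On the $j$-th cell let $X_t(u)=\zeta_{j,t}$, where the $\zeta_j$ are independent scalar series with unit variance and smooth spectral densities with disjoint supports. Then \eqref{e:sum} holds and $\cF_\theta$ has rank at most one, so one dynamic principal component reconstructs the series exactly. A design with period $n$ and $k$ points per curve visits at most $kn$ cells. Its error is at least $1-kn/m$, out of a total variance of $1$. Yet for $\sigma=0$, Theorem~\ref{t:main} gives $\cE_n(2)\le2\delta_n\to0$.

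The second concerns the Graz pollution curves, for which $T=7$. Kidzi\'nski et al.\ (2016) report that one component explains $73\%$, $80\%$ and $88\%$ of the variance in static, dynamic and periodic PCA, respectively. These are in-sample figures. If they were population values, $D(1)$ would be at most $12\%$ of the variance. By \eqref{e:main2}, $14$ exact readings of the smoothed curves per week could then explain any proportion below $76\%$, and $28$ readings any proportion below $84\%$. The full record has $336$ readings per week.

\section{Proofs of the results of Section~\ref{s:m}}\label{s:p}
We regard random variables as vectors in a separable closed subspace $\cK$ of $L^2(\Omega)$, which contains all $X_t(u)$ and the target $\xi$. On $\cK$ define the nuclear operators
\[
A_t=\int_0^1X_t(u)\otimes X_t(u)\,du,\qquad A=\sum_tA_t ,
\]
the sum running over the curves under consideration. If $G\xi=(E[\xi X_t])_t$, then $G^*G=A$, and $GG^*$ is the joint covariance operator of these curves. The two have the same nonzero eigenvalues.

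\medskip
\noindent\textsc{Proof of Proposition~\ref{p:floor}}:
Let $r=pnT$. A family of $r$ random variables explains the variance $\tr(\Pi A)$, where $\Pi$ projects onto its span. The maximum of this quantity is the sum of the $r$ largest eigenvalues of $GG^*$. Let $f_a=(f_{a,0},\ldots,f_{a,n-1})\in(\cH^T)^n$, $a\le r$, be corresponding orthonormal eigenvectors, and let $\hat f_a(\theta)=\sum_lf_{a,l}e^{-il\theta}$. The maximum equals
\[
\frac1{2\pi}\int\sum_a\langle\cF_\theta\hat f_a,\hat f_a\rangle\,d\theta
=\frac n{2\pi}\int\sum_mw_m\lambda_{\theta,m}\,d\theta,\qquad
w_m=\frac1n\sum_a|\langle\hat f_a,\varphi_{\theta,m}\rangle|^2 .
\]
Bessel's inequality gives $w_m\le1$, and Parseval's identity gives $(2\pi)^{-1}\int\sum_mw_m\le r/n=pT$. The total variance is $n(2\pi)^{-1}\int\sum_m\lambda_{\theta,m}$, so the error per curve is at least $D(p)$.

For the upper bound, put $\theta_j=2\pi j/n$ and
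\[
\mathcal G_j=\sum_{|h|<n}(1-|h|/n)C_he^{-ih\theta_j},\qquad 0\le j<n .
\]
These are the diagonal blocks of $GG^*$ after a discrete Fourier transform. Let $\gamma_{jm}$ be their ordered eigenvalues, which add up to the total variance. On the arc $|\theta-\theta_j|\le\pi/n$ we have $\|\mathcal G_j-\cF_\theta\|_{\mathcal L}\le\delta_n$, and so $|\gamma_{jm}-\lambda_{\theta,m}|\le\delta_n$. Let $w_{jm}\in[0,1]$ be the averages over these arcs of optimal weights in \eqref{e:D}. Then
\begin{equation}\label{e:fejer}
\sum_{j,m}w_{jm}\le pnT,\qquad \sum_{j,m}(1-w_{jm})\gamma_{jm}\le nT(D(p)+p\delta_n).
\end{equation}
By Ky Fan's maximum principle, $\sum w_{jm}\gamma_{jm}$ is at most the sum of the $r$ largest eigenvalues of $GG^*$.
\hfill$\square$

\medskip
We next record some formulas valid for $\sigma>0$. Let the design $U$ measure the values $x_1,\ldots,x_N\in\cK$, and put
\[
R_U=\Big(I+\sigma^{-2}\sum_{a=1}^Nx_a\otimes x_a\Big)^{-1},\qquad
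R_\mu=\Big(I+\sum_tA_t/\mu_t\Big)^{-1}.
\]
The normal equations give $v(\xi\mid U)=\langle R_U\xi,\xi\rangle$, $e_t(U)=\tr(R_UA_t)$ and $v_\mu(\xi)=\langle R_\mu\xi,\xi\rangle$. Moreover, $\det\Gamma_U=\sigma^{2N}\det R_U^{-1}$. For quotas $\bk$ define
\[
Z_\bk=\int\det\Gamma_U\,dU,\qquad R_\bk=Z_\bk^{-1}\int R_U\det\Gamma_U\,dU .
\]
By Hadamard's inequality, $\sigma^{2N}\le\det\Gamma_U\le\prod_a(\sigma^2+\|x_a\|^2)$, so $0<Z_\bk<\infty$. We write $\mathbf 1_t$ for the $t$-th unit vector of quotas.

Call a real polynomial \emph{admissible} if its coefficients are nonnegative, its constant term is positive, and it does not vanish when all variables lie in the open upper half-plane. The next lemma is a barrier estimate in the spirit of Marcus et al.\ (2015). It treats all points of one curve in a single step.

\begin{lemma}\label{l:bar}
Let $q$ be admissible, let $z$ be a point with nonnegative coordinates, and let $\sigma>0$. Let $\kappa$ be an integer with
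\[
\kappa\ge1+z_t\big(\sigma^2+\partial_t\log q(z)\big).
\]
Then $\bar q=(\sigma^2+\partial_t)^\kappa q$ is admissible. If $\bar z$ is obtained from $z$ by setting $z_t=0$, then
\[
\partial_l\log\bar q(\bar z)\le\partial_l\log q(z)\qquad\text{for all }l\ne t .
\]
\end{lemma}

\begin{proof}
Suppose all variables lie in the upper half-plane. Each logarithmic partial derivative of $q$ is then a sum of terms $1/(x-r)$ with $\operatorname{Im}x>0\ge\operatorname{Im}r$. It is therefore zero or has negative imaginary part. Hence $\sigma^2q+\partial_tq\ne0$ there, and admissibility of $\bar q$ follows by iteration.

Now fix all variables but the $t$-th at their values in $z$, and call the remaining variable $x$. The polynomial $q(x)$ is positive for $x\ge0$, and by Hurwitz's theorem it has no zero in the upper half-plane. Its roots are thus negative. By continuity, the real rational function $\partial_lq/q$ of $x$ has nonpositive imaginary part in the upper half-plane. Such a function has only simple real poles, with positive residues, and its polynomial part is linear with nonpositive slope. The slope is zero because the function is nonnegative on $[0,\infty)$. Hence
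\begin{equation}\label{e:pf}
\frac{\partial_lq}{q}(x)=c+\sum_j\frac{\beta_j}{x+\rho_j},\qquad \beta_j>0,\ \rho_j>0,
\end{equation}
where the $-\rho_j$ are roots of $q(x)$.

Put $a(x)=e^{\sigma^2x}q(x)$ and $b(x)=e^{\sigma^2x}\partial_lq(x)$, and denote Taylor coefficients at $0$ by subscripts. Then $\partial_l\log\bar q(\bar z)=b_\kappa/a_\kappa$. By \eqref{e:pf}, it is enough to prove, for $f(x)=a(x)/(x+\rho_j)$, that $f_\kappa/a_\kappa\le1/(z_t+\rho_j)$. Since $a_\kappa=\rho_jf_\kappa+f_{\kappa-1}$, this is the inequality
\begin{equation}\label{e:mode}
z_tf_\kappa\le f_{\kappa-1}.
\end{equation}
It is trivial if $z_t=0$. Otherwise $f(z_tx)/f(z_t)$ is the generating function of a sum of independent Bernoulli variables and a Poisson variable. Its mean is
\[
z_tf'(z_t)/f(z_t)\le z_ta'(z_t)/a(z_t)\le\kappa-1 .
\]
Darroch (1964) proved that a sum of independent Bernoulli variables with mean $\nu$ is unimodal, with a mode at $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$. So if $\nu\le\kappa-1$, the value $\kappa$ is no more likely than $\kappa-1$. Approximating the Poisson variable by binomials with the same mean gives \eqref{e:mode}.
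\end{proof}

\noindent\textsc{Proof of Theorem~\ref{t:comp}}:
We prove at the same time that, for all quotas $\bk$ and all $t$,
\begin{equation}\label{e:mono}
R_{\bk+\mathbf 1_t}\preceq R_\bk .
\end{equation}
This is a form of the negative dependence studied by Borcea, Br\"and\'en and Liggett (2009).

Assume first that $\dim\cK<\infty$, and put
\[
g(z,y)=\det\Big(I+\sum_tz_tA_t+y\,\xi\otimes\xi\Big).
\]
The coefficients of $g$ are nonnegative by the Cauchy--Binet formula. Suppose all variables have positive imaginary part and the matrix annihilates a vector. The imaginary part of its quadratic form shows that each $A_t$ and $\xi\otimes\xi$ annihilate this vector, which is therefore zero. So $g$ is admissible.

For any matrix $Q$, $\det(Q+x\otimes x)$ is an affine function of the rank one operator $x\otimes x$. Consequently,
\[
\int_0^1\sigma^2\det\big(Q+\sigma^{-2}X_t(u)\otimes X_t(u)\big)du
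=(\sigma^2+\partial_z)\det(Q+zA_t)\big|_{z=0}.
\]
Apply this identity once for each point of the design. For $g_\bk=\prod_t(\sigma^2+\partial_t)^{k_t}g$ we get
\[
g_\bk(0,y)=\int\sigma^{2N}\det\big(R_U^{-1}+y\,\xi\otimes\xi\big)dU=Z_\bk\big(1+y\langle R_\bk\xi,\xi\rangle\big).
\]
Thus $\partial_y\log g_\bk(0,0)=\langle R_\bk\xi,\xi\rangle$. Lemma~\ref{l:bar}, applied to $g_\bk$ at the origin with $\kappa=1$, gives \eqref{e:mono}.

At the point $z_t=1/\mu_t$, $y=0$, we have
\[
\partial_t\log g=\tr(R_\mu A_t)=\int_0^1v_\mu(X_t(u))\,du,\qquad \partial_y\log g=v_\mu(\xi).
\]
Starting from this point, apply Lemma~\ref{l:bar} with $\kappa=k_t$ for $t=0,\ldots,n-1$ in turn. No step increases the logarithmic derivatives in the other variables, so \eqref{e:quota} supplies the hypothesis at each step. At the end we obtain $\langle R_\bk\xi,\xi\rangle\le v_\mu(\xi)$.

In general, project $\xi$ and all $X_t(u)$ onto increasing finite dimensional subspaces of $\cK$ with dense union. The $A_t$ converge in the nuclear norm, so the strict inequalities \eqref{e:quota} eventually hold. Both $\det\Gamma_U$ and $v(\xi\mid U)\det\Gamma_U$ are Gram determinants. They converge pointwise and are dominated by Hadamard's bound. Both conclusions therefore pass to the limit.
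\hfill$\square$

\medskip
\noindent\textsc{Proof of Theorem~\ref{t:main}}:
\emph{Step 1: reductions.} Prediction errors are nondecreasing in $\sigma$, so the case $\sigma=0$ follows from the case $\sigma>0$ by a limit. Next, join each cycle into one curve by $X'_j((d+u)/T)=X_{jT+d}(u)$. The new series is stationary, and its autocovariances are unitarily equivalent to $C_h/T$. Hence $\cE_n'(kT)=\cE_n(k)$, $D'(pT)=D(p)$ and $\delta_n'=\delta_n/T$. The bound \eqref{e:main} for $X'$, with $(kT,pT)$ in place of $(k,p)$, is exactly \eqref{e:main} for $X$. We may thus assume $T=1$ and $\sigma>0$.

\emph{Step 2: cyclic symmetry.} Let $S$ be uniform on $\{0,\ldots,n-1\}$ and independent of everything else. Put $\widetilde X_t=X_{(t+S)\bmod n}$. The covariances of $\widetilde X$ are given by \eqref{e:circ} and are invariant under cyclic shifts. Given $S$, a design and a linear predictor for $\widetilde X$ become a cyclically shifted design and a linear predictor for $X$. So the error of a design for $\widetilde X$ is at least the average error of its cyclic shifts for $X$. It suffices to prove the bound for $\widetilde X$, and from now on $\cK$, $A_t$ and $A$ refer to $\widetilde X$.

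The discrete Fourier transform takes the covariance operator of $\widetilde X$ into the direct sum of the $\mathcal G_j$. The nonzero eigenvalues of $A$ are thus the nonzero $\gamma_{jm}$. Let $B$ act as $1-w_{jm}$ on the corresponding eigenvectors and as the identity on $\ker A$. Then $B$ commutes with $A$, and by \eqref{e:fejer},
\begin{equation}\label{e:B}
0\preceq B\preceq I,\qquad\tr(I-B)\le np,\qquad\tr(AB)\le n(D(p)+p\delta_n).
\end{equation}
Let $\bk=(k,\ldots,k)$, and write
\[
R=R_\bk,\qquad R_t=R_{\bk-\mathbf 1_t},\qquad\Delta_t=R_t-R .
\]
By \eqref{e:mono} and $R_t\preceq I$,
\begin{equation}\label{e:Delta}
0\preceq\Delta_t\preceq I-R .
\end{equation}
The expected total error of the determinantal design is $\tr(RA)$, and we must bound this number.

\emph{Step 3: a leave-one-out identity.} Let $U-a$ denote $U$ without its $a$-th point. By the Schur complement and Sherman--Morrison formulas,
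\[
\det\Gamma_U=\big(\sigma^2+\langle R_{U-a}x_a,x_a\rangle\big)\det\Gamma_{U-a},\qquad
R_Ux_a=\frac{\sigma^2R_{U-a}x_a}{\sigma^2+\langle R_{U-a}x_a,x_a\rangle}.
\]
Since $I-R_U=\sigma^{-2}\sum_a(R_Ux_a)\otimes x_a$, it follows that
\[
(I-R_U)\det\Gamma_U=\sum_aR_{U-a}(x_a\otimes x_a)\det\Gamma_{U-a}.
\]
Integrate this identity and the formula for $\det\Gamma_U$ over all locations. Each curve carries $k$ points, so
\[
Z_\bk(I-R)=k\sum_tZ_{\bk-\mathbf 1_t}R_tA_t,\qquad
Z_\bk=Z_{\bk-\mathbf 1_t}\big(\sigma^2+\tr(R_tA_t)\big).
\]
By cyclic symmetry, $Z_{\bk-\mathbf 1_t}$ does not depend on $t$. Neither, therefore, does $s=\sigma^2+\tr(R_tA_t)$, and we obtain
\begin{equation}\label{e:loo}
\frac sk(I-R)=RA+\sum_t\Delta_tA_t,\qquad
ns=n\sigma^2+\tr(RA)+\sum_t\tr(\Delta_tA_t).
\end{equation}

\emph{Step 4: the error bound.} Multiply the first identity in \eqref{e:loo} by $I-B$ and take traces. By \eqref{e:B}, the left-hand side is at most $nps/k$. By the second identity, the right-hand side equals
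\[
n(s-\sigma^2)-\tr(RAB)-\sum_t\tr(\Delta_tA_tB).
\]
With $\alpha=1-p/k$, this gives
\begin{equation}\label{e:key}
\alpha ns\le n\sigma^2+\tr(RAB)+\sum_t\tr(\Delta_tA_tB).
\end{equation}
Since $\Delta_t\succeq0$, we have $\tr\big(\Delta_t(2\alpha I-B)A_t(2\alpha I-B)\big)\ge0$. All the operators are real and symmetric, so expanding yields
\[
\tr(\Delta_tA_tB)\le\alpha\tr(\Delta_tA_t)+\frac1{4\alpha}\tr(\Delta_tBA_tB).
\]
By \eqref{e:Delta}, and because $0\preceq BAB\preceq AB$,
\[
\sum_t\tr(\Delta_tBA_tB)\le\tr\big((I-R)BAB\big)\le\tr\big((I-R)AB\big).
\]
Insert these bounds and the second identity in \eqref{e:loo} into \eqref{e:key}. The terms $\alpha\sum_t\tr(\Delta_tA_t)$ cancel, and there remains
\[
\alpha\big(n\sigma^2+\tr(RA)\big)
\le n\sigma^2+\tr(RAB)+\frac1{4\alpha}\tr\big((I-R)AB\big)
\le n\sigma^2+\omega\tr(AB).
\]
By \eqref{e:B}, $\tr(RA)/n$ is at most the right-hand side of \eqref{e:main}. Some design has an error no larger than this expectation, which proves \eqref{e:main}. If $p\le3k/4$, then $\omega=1$, and \eqref{e:main2} follows on letting $n\to\infty$.
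\hfill$\square$

\medskip
\noindent\textsc{Proof of Theorem~\ref{t:seas}}:
The hypothesis is strict, so we may increase $\sigma$ slightly and assume $\sigma>0$. For a window $\mathcal I$ of times containing $t$, the white noise error of $X_t$ is
\[
M_t^{\mathcal I}=\tr\Big(A_t\Big(I+\mu^{-1}\sum_{l\in\mathcal I}A_l\Big)^{-1}\Big).
\]
Let $G$ now refer to the whole series. Then $\mathbf C=GG^*$ is the Fourier multiplier with symbol $\cF_\theta$, and it is bounded by \eqref{e:sum}. As $\mathcal I$ increases to $\mathbb Z$, the inverses decrease and converge strongly. So $M_t^{\mathcal I}$ decreases to the trace of the $t$-th diagonal block of
\[
G(I+G^*G/\mu)^{-1}G^*=\mu\mathbf C(\mathbf C+\mu I)^{-1}.
\]
This trace is $M_d(\mu)$, where $d$ is the season of $t$.

Take a window of $n$ cycles. By periodicity there is an $L$, independent of $n$, such that all but the first and last $L$ curves satisfy both \eqref{e:quota} with quota $k_d$ and $M_t^{\mathcal I}\le M_d(\mu)+\varepsilon/3$. Give the remaining $2L$ curves a quota $k^*\ge\max_dk_d$ large enough for \eqref{e:quota}. It can be chosen independently of $n$, since $M_t^{\mathcal I}\le E\|X_t\|^2$. By Theorem~\ref{t:comp}, the determinantal design has $Ee_t(U)\le M_t^{\mathcal I}$ for all $t$ in the window.

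Now delete the surplus points, of which there are at most $2Lk^*$. Each deletion adds to $R_U$ a nonnegative operator of rank at most one and norm at most one. It thus increases $\sum_te_t(U)$ by at most $\|\mathbf C\|_{\mathcal L}$. For large $n$, the resulting random design has the required quotas, and its expected average error in season $d$ is at most $M_d(\mu)+2\varepsilon/3$. Use independent copies of it on consecutive windows. By the law of large numbers, some finite sequence of realizations has all $T$ seasonal averages at most $M_d(\mu)+\varepsilon$. Repeat this sequence periodically.
\hfill$\square$

\medskip
The lower bound needs two lemmas. Fix $0<\rho<1$ and $b>1$. Let $\lambda$ equal $b$ with probability $\rho$, and $1$ otherwise. For $0\le s\le\infty$ put
\[
\phi(s)=E\frac{\lambda}{1+\lambda s},\qquad\psi(s)=E\frac{\lambda s}{1+\lambda s}.
\]
The function $\psi$ increases from $0$ to $1$. Define $\Lambda=\phi\circ\psi^{-1}$ on $[0,1]$. Then
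\[
\Lambda'(\psi(s))=-\frac{E[\lambda^2(1+\lambda s)^{-2}]}{E[\lambda(1+\lambda s)^{-2}]}.
\]
This is minus a weighted mean of $1$ and $b$, in which the relative weight of $b$ decreases with $s$. So $\Lambda$ is decreasing and convex. As $b\to\infty$, $\psi(s)\to\rho+(1-\rho)s/(1+s)$ for $s>0$. Since $\phi(s)=\psi(s)/s$, we get
\begin{equation}\label{e:lim}
\lim_{b\to\infty}\Lambda(x)=\frac{x(1-x)}{x-\rho},\qquad\rho<x<1 .
\end{equation}
For a random vector $\zeta$ with covariance matrix $C$ and an orthogonal projection $\Pi$, let $\mathcal R(C,\Pi)$ be the total mean squared error of the best linear predictor of $\zeta$ from $\Pi\zeta$.

\begin{lemma}\label{l:haar}
Fix $0<\delta<1$ and positive integers $\ell$ and $W$. For every sufficiently large multiple $m$ of $\ell$, there is an orthogonal projection $P$ of rank $\lfloor\rho m\rfloor$ in $\R^m$ such that $\Sigma=I+(b-1)P$ satisfies
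\[
\mathcal R(\Sigma\otimes I_W,\Pi)\ge mW\Big(\Lambda\Big(\frac{\rank\Pi}{mW}\Big)-\delta\Big)
\]
for every orthogonal projection $\Pi$ which is block diagonal with $m/\ell$ consecutive blocks $\R^\ell\otimes\R^W$. Here $\otimes$ denotes the Kronecker product.
\end{lemma}

\begin{proof}
We first fix $\Pi$, of rank $r$, and randomize the eigenvalues. The leave-one-out computation is of the kind used by Tse and Hanly (1999). Let $o_1,\ldots,o_m$ be the columns of $O\in SO(m)$, let $\lambda_1,\ldots,\lambda_m$ be independent copies of $\lambda$, and let $C=\sum_a\lambda_ao_ao_a'\otimes I_W$. In an orthonormal basis of the range of $\Pi$, the observation is $\sum_aV_a\eta_a$. The $\eta_a\in\R^W$ are uncorrelated with covariances $\lambda_aI_W$, and $\sum_aV_aV_a'=I_r$. Put
\[
K=\sum_a\lambda_aV_aV_a',\qquad H_a=\lambda_aV_a'K^{-1}V_a .
\]
Then $0\preceq H_a\preceq I$, $\sum_a\tr H_a=r$ and $\mathcal R(C,\Pi)=\sum_a\lambda_a\tr(I_W-H_a)$.

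Write the eigenvalues which $H_a$ would have for $\lambda_a=1$ as $s_{aj}/(1+s_{aj})$, with $s_{aj}\in[0,\infty]$, $j\le W$. The $s_{aj}$ are independent of $\lambda_a$. By the Woodbury formula, the actual eigenvalues of $H_a$ are $\lambda_as_{aj}/(1+\lambda_as_{aj})$. Hence $r=\sum_{a,j}E\psi(s_{aj})$, and by Jensen's inequality,
\begin{equation}\label{e:jensen}
E\,\mathcal R(C,\Pi)=\sum_{a,j}E\phi(s_{aj})\ge mW\Lambda\Big(\frac r{mW}\Big).
\end{equation}

Next we make this bound uniform in $\Pi$. With $\Pi^\perp=I-\Pi$, block inversion gives
\[
\mathcal R(C,\Pi)=\tr\big(\Pi^\perp C^{-1}\Pi^\perp+\Pi\big)^{-1}-\rank\Pi .
\]
For $C=(I+(b-1)P)\otimes I_W$, the matrix being inverted lies between $I/b$ and $I$. Therefore $\mathcal R$ is Lipschitz in $P$ with constant $b^2W$ for the nuclear norm. Among projections $\Pi$ of equal rank, it is Lipschitz with constant $3b^2mW$ for the operator norm.

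Now let $O$ have the Haar distribution. The number of $\lambda_a$ equal to $b$ differs from $\lfloor\rho m\rfloor$ by at most $\sqrt m+1$ in expectation. So if $P$ projects onto the first $\lfloor\rho m\rfloor$ columns of $O$, then \eqref{e:jensen} holds up to an error $b^2W(\sqrt m+1)$. This is below $\delta mW/4$ for large $m$.

As a function of $O$, $\mathcal R$ is Lipschitz with constant $L_0=2b^2W\sqrt m$ for the Hilbert--Schmidt norm. Any such function on $SO(m)$ falls below its mean by more than $x$ with probability at most $\exp(-(m-2)x^2/(24L_0^2))$; see Theorem 5.17 of Meckes (2019). For $x=\delta mW/2$ this probability is at most $e^{-cm^2}$, with $c>0$ independent of $m$.

The blocks of $\Pi$ have fixed size. The block diagonal projections therefore contain a net of radius $\delta/(12b^2)$ in the operator norm with $e^{O(m)}$ elements. Projections this close have equal rank. For large $m$, a union bound gives one $P$ which works for the whole net. Passing from the net to all $\Pi$ costs at most $\delta mW/4$.
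\end{proof}

The second lemma lets a stationary scalar series imitate independent blocks with very few degrees of freedom per unit of time.

\begin{lemma}\label{l:band}
For $0<\delta<1$ there are positive integers $W$ and $W'$ with the following property. For all large $N$ and $L=NW'$, there is a stationary, finitely dependent scalar Gaussian series whose covariance matrix $\mathbf c=(c_{t-s})$ satisfies
\[
Lc_0\le(1+\delta)W,\qquad \mathbf c\succeq(1-\delta)\bigoplus_{j\in\mathbb Z}Q .
\]
Here $Q$ is an orthogonal projection of rank $W$ in $\R^L$, and the direct sum runs over consecutive windows of length $L$.
\end{lemma}

\begin{proof}
The function $\sin(\pi x)/(\pi x)$ has norm one in $L^2(\R)$, and its Fourier transform is the indicator of $[-\pi,\pi]$. Approximating it in $L^2$ and translating, we find a real continuous $h$, supported in some interval $[0,a]$, with
\[
\beta:=\frac1{2\pi}\operatorname{Leb}\{|\hat h|^2>1-\delta\}>\frac{\|h\|^2}{1+\delta}.
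\]
Let $H$ be convolution with $h$, and let $\chi$ be multiplication by the indicator of $[0,W'-a]$. The operator $H\chi H^*$ acts in $L^2([0,W'])$ and has the same nonzero eigenvalues as the truncated convolution operator $\chi H^*H\chi$. By the eigenvalue distribution theorem of Kac, Murdock and Szeg\H o (1953), the number $W$ of these eigenvalues above $1-\delta$ is at least $(\beta-o(1))W'$ as $W'\to\infty$. Fix an integer $W'$ with $W'\|h\|^2\le(1+\delta)W$.

Let $\mathbf c$ be the matrix of $HH^*$ in the orthonormal system $\sqrt N\,1_{[t/N,(t+1)/N)}$, $t\in\mathbb Z$. It is a banded, nonnegative definite Toeplitz matrix. Young's inequality gives $c_0\le\|h\|^2/N$, which is the first claim. The operator $HH^*$ dominates the sum of the translates of $H\chi H^*$ by multiples of $W'$. Since $H\chi H^*$ is compact, its compression to the step functions has at least $W$ eigenvalues above $1-\delta$ for large $N$. Let $Q$ project onto $W$ corresponding eigenvectors.
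\end{proof}

\noindent\textsc{Proof of Theorem~\ref{t:low}}:
Choose an integer $J>k$ and put $\rho=p/J$. By \eqref{e:lim},
\[
\Lambda(k/J)\longrightarrow\frac k{k-p}\Big(1-\frac kJ\Big)\qquad\text{as }b\to\infty .
\]
Fix $J$ and then $b$ so large that $\Lambda(k/J)>k/(k-p)-\varepsilon/2$. The number $\delta$ is chosen afterwards, sufficiently small.

We begin with (b). Apply Lemma~\ref{l:haar} with $\ell=J$, $W=1$ and $m=JT$. Let each curve be a combination of $J$ fixed orthonormal functions. Let the $m$ coefficients of a cycle be Gaussian with covariance $\Sigma$, independently over cycles. The nonzero eigenvalues of $\cF_\theta$ are those of $\Sigma$, so $D(p)=J-p$. For integer $p$ this is also the error of periodic PCA.

Linear functionals of single curves span, within each cycle, the range of a block diagonal projection. Its rank is at most the number of functionals. Apply the lemma in each cycle and use the convexity and monotonicity of $\Lambda$. For density at most $k$ this gives
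\[
\cE(U)\ge J\big(\Lambda(k/J)-\delta\big),
\]
and (b) follows.

For (a), take $W$ and $W'$ from Lemma~\ref{l:band}. For a large integer $q$ put $N=Wq$, $L=WW'q$ and $m=JW'q$, so that $mW=JL$. Take $\Sigma$ from Lemma~\ref{l:haar} with $\ell=1$. Split $[0,1)$ into $m$ equal cells. Let $X_t$ be the Gaussian step function whose coefficients in the normalized indicators of the cells have joint covariance $\Sigma\otimes\mathbf c$. This series is stationary and finitely dependent. Its spectral density has rank $m>p$ almost everywhere, so $D(p)>0$.

The error of a fixed linear predictor is monotone in the covariance. We may therefore bound $\cE(U)$ from below by using the covariance $(1-\delta)\Sigma\otimes\bigoplus_jQ$ instead. Under it, different windows are uncorrelated. Each window is isometric to a vector in $\R^m\otimes\R^W$ with covariance $(1-\delta)\Sigma\otimes I_W$. A reading in the $j$-th cell is a linear functional of the $j$-th block $\R^W$. As in (b), Lemma~\ref{l:haar} gives
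\begin{equation}\label{e:a1}
\cE(U)\ge(1-\delta)J\big(\Lambda(k/J)-\delta\big).
\end{equation}

To bound $D(p)$, project one window onto the range of $P\otimes Q$. With $r=\lfloor\rho m\rfloor$, this uses $rW\le pL$ random variables. It explains a variance of at least $(1-\delta)brW$, out of a total of at most $(1+\delta)(m+br)W$. By Proposition~\ref{p:floor} and the monotonicity of $D$,
\begin{equation}\label{e:a2}
D(p)\le J(1+\delta+2\delta b).
\end{equation}
For small $\delta$, \eqref{e:a1} and \eqref{e:a2} imply \eqref{e:low}.
\hfill$\square$

\medskip
\noindent\textsc{Proof of Corollary~\ref{c:exact}}:
The supremum is at most $k/(k-p)$ by \eqref{e:main2}. The periodic repetition of any design in the definition of $\cE_n(k)$ has density $k$ and no larger error. The reverse inequality therefore follows from Theorem~\ref{t:low}(a).
\hfill$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
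\item Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. \emph{Proceedings of the 37th International Conference on Machine Learning}.
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{Journal of the American Mathematical Society}, 22, 521--567.
\item Boutsidis, C., Drineas, P. and Magdon-Ismail, M. (2014). Near-optimal column-based matrix reconstruction. \emph{SIAM Journal on Computing}, 43, 687--717.
\item Bownik, M. and Londner, I. (2019). On syndetic Riesz sequences. \emph{Israel Journal of Mathematics}, 233, 113--131.
\item Brillinger, D. R. (1975). \emph{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston.
\item Celis, L. E., Keswani, V., Straszak, D., Deshpande, A., Kathuria, T. and Vishnoi, N. K. (2018). Fair and diverse DPP-based data summarization. \emph{Proceedings of the 35th International Conference on Machine Learning}.
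\item Chan, T. F. (1988). An optimal circulant preconditioner for Toeplitz systems. \emph{SIAM Journal on Scientific and Statistical Computing}, 9, 766--771.
\item Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 35, 1317--1321.
\item Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 225--247.
\item Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. \emph{Applied and Computational Harmonic Analysis}, 63, 113--134.
\item Guo, Z., Tan, J. and Huang, H. (2024). A unified principal components analysis for stationary functional time series. arXiv:2408.02343.
\item Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms}, 1207--1214.
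\item H\"ormann, S., Kidzi\'nski, \L. and Hallin, M. (2015). Dynamic functional principal components. \emph{Journal of the Royal Statistical Society, Series B}, 77, 319--348.
\item Ji, H. and M\"uller, H.-G. (2017). Optimal designs for longitudinal and functional data. \emph{Journal of the Royal Statistical Society, Series B}, 79, 859--876.
\item Kac, M., Murdock, W. L. and Szeg\H o, G. (1953). On the eigen-values of certain Hermitian forms. \emph{Journal of Rational Mechanics and Analysis}, 2, 767--800.
\item Kidzi\'nski, \L., Kokoszka, P. and Mohammadi Jouzdani, N. (2016). Principal component analysis of periodically correlated functional time series. arXiv:1612.00040.
\item Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics}, 182, 327--350.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
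\item Panaretos, V. M. and Tavakoli, S. (2013). Cram\'er--Karhunen--Lo\`eve representation and harmonic principal component analysis of functional time series. \emph{Stochastic Processes and their Applications}, 123, 2779--2807.
\item Pe\~na, D., Smucler, E. and Yohai, V. J. (2019). Forecasting multiple time series with one-sided dynamic principal components. \emph{Journal of the American Statistical Association}, 114, 1683--1694.
\item Rub\'in, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. \emph{Electronic Journal of Statistics}, 14, 1137--1210.
\item Tsatsanis, M. K. and Giannakis, G. B. (1995). Principal component filter banks for optimal multiresolution analysis. \emph{IEEE Transactions on Signal Processing}, 43, 1766--1777.
\item Tse, D. N. C. and Hanly, S. V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. \emph{IEEE Transactions on Information Theory}, 45, 641--657.
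\item Wikle, C. K. and Royle, J. A. (1999). Space--time dynamic design of environmental monitoring networks. \emph{Journal of Agricultural, Biological, and Environmental Statistics}, 4, 489--507.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association}, 100, 577--590.
\end{list}

\end{document}
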